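\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mm}{\mathbf{m}}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{\it Remark}

\title{A critical exponent for the exact controllability of a \textsc{1d} Schr\"odinger equation with a polarizability term}
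\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a quantum particle in an interval, driven by an $L^p$ field through a dipole term and a polarizability term. The coefficients belong to $H^4$, and the slopes of the polarizability moment at the two endpoints have different absolute values. We show that the exponent $p=12/5$ is critical. For $2\le p<12/5$, there is no Banach space, continuously embedded in $L^2$, in which the system is both well posed and locally exactly controllable from the ground state. For $12/5<p\le4$, the system is well posed and globally exactly controllable in an explicit Banach space, whose normalized elements are exactly the attainable states. The value $p=12/5$ is left open. In particular, the system is ill posed in $H^3$ for $L^2$ controls, which answers a question of Morancey and Nersesyan.

\begin{center}{\bf R\'esum\'e}\end{center}
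\noindent
On \'etudie une particule dans un intervalle, contr\^ol\'ee par un champ $L^p$ avec un terme de polarisabilit\'e. Pour des coefficients $H^4$ et sous une condition explicite au bord, un espace de Banach o\`u le syst\`eme est bien pos\'e et exactement contr\^olable existe si $12/5<p\le4$, et n'existe pas si $2\le p<12/5$.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

Soient $V,\mu_1,\mu_2\in H^4$ avec $|\mu_2'(0)|\ne|\mu_2'(\pi)|$, et soit $\cA_p$ l'ensemble des \'etats que le syst\`eme~\eqref{sys} atteint depuis l'\'etat fondamental avec des contr\^oles $L^p$. Si $12/5<p\le4$, il est form\'e des \'etats normalis\'es de l'espace $X_p$ d\'efini par~\eqref{defX}. Si $2\le p<12/5$, aucun espace de Banach s'injectant contin\^ument dans $L^2$ ne fournit une telle description, m\^eme localement. L'obstruction est un d\'efaut de convexit\'e, d\^u \`a l'interaction de deux impulsions courtes.

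\section{Introduction}

Let $V,\mu_1,\mu_2\in H^4((0,\pi),\R)$. We study the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&i\partial_t\psi=\big(-\partial^2_{xx}+V(x)-u(t)\mu_1(x)-u(t)^2\mu_2(x)\big)\psi,\qquad x\in(0,\pi),\\
&\psi(t,0)=\psi(t,\pi)=0,\qquad \psi(0,\cdot)=\psi_0 .
\end{aligned}\right.
\end{equation}
For every real control $u\in L^2(0,T)$, it has a unique mild solution $\psi(t,\psi_0,u)$ in $L^2=L^2((0,\pi),\C)$, and the unit sphere $\cS$ of $L^2$ is invariant. We write $H^s_{(0)}$ for the domain of the power $s/2$ of the Dirichlet Laplacian, and $\varphi_{1,V}$ for the ground state of $-\partial^2_{xx}+V$. For $p\ge2$, the attainable set is
\[
\cA_p:=\big\{\psi(T,\varphi_{1,V},u)\,;\ T>0,\ u\in L^p((0,T),\R)\big\}.
\]

For $H^6$ coefficients and generic $\mu_2$, Morancey and Nersesyan~\cite{MN} proved that \eqref{sys} is globally exactly controllable at the regularity $H^6$, with $H^1_0$ controls. The natural setting for the linearized system is $H^3_{(0)}$ with $L^2$ controls. They left open whether \eqref{sys} is well posed in that setting \cite[Remark~1]{MN}. Our main result shows that, for $L^2$ controls, no state space can be suitable for both well-posedness and exact controllability.

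\begin{theorem}\label{th_neg}
Assume that $(\mu_2'(0),\mu_2'(\pi))\ne(0,0)$. Let $2\le p<12/5$ and $T,\varepsilon>0$. There is no Banach space $Y$, continuously embedded in $L^2$, with both of the following properties:
\begin{itemize}
\item[(a)] $\psi(T,\varphi_{1,V},u)\in Y$ whenever $\|u\|_{L^p(0,T)}<\varepsilon$;
\item[(b)] $\cA_p$ contains a non-empty subset of $\cS\cap Y$ which is relatively open for the norm of $Y$.
\end{itemize}
\end{theorem}

Property (b) allows arbitrarily long times and arbitrarily large controls. The exponent $12/5$ cannot be increased. To state this, set
\[
c_k(\psi):=\frac{2k^3}{\pi}\int_0^\pi\psi(x)\sin(kx)\,\md x,\qquad k\in\Z .
\]
For $2<p\le4$, let $X_p$ be the space of those $\psi\in L^2$ for which there is $g\in L^{p/2}((0,2\pi),\C)$ with
\begin{equation}\label{defX}
c_k(\psi)=\int_0^{2\pi}g(t)e^{ik^2t}\,\md t\qquad\text{for all }k\ge1 .
\end{equation}
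Its norm is the infimum of $\|g\|_{L^{p/2}}$. Note that $X_4=H^3_{(0)}$, and that $X_p$ does not depend on $V,\mu_1,\mu_2$. We shall use the following open and dense condition:
\begin{itemize}
\item[$\mathbf{(C_1)}$] $|\mu_2'(0)|\neq|\mu_2'(\pi)|$.
\end{itemize}

\begin{theorem}\label{th_pos}
Assume $\mathbf{(C_1)}$ and let $12/5<p\le4$. System \eqref{sys} is well posed in $X_p$ for controls in $L^p$. Any $\psi_0\in\cS\cap X_p$ can be steered to any $\psi_f\in\cS\cap X_p$ in some finite time by a control in $L^p$. In particular, $\cA_p=\cS\cap X_p$.
\end{theorem}

We do not know which of the two behaviours occurs at $p=12/5$. In the Sobolev scale, the theorems have the following consequences.

\begin{corollary}\label{cor}
Assume $\mathbf{(C_1)}$.
\begin{itemize}
\item[(i)] If $2\le p\le 8/3$, then $\cA_p\not\subset H^3_{(0)}$. If $2\le p<12/5$, then for every $T>0$ there are controls, arbitrarily small in $L^p$, with $\psi(T,\varphi_{1,V},u)\notin H^3_{(0)}$.
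\item[(ii)] If $8/3<p<4$, then $\cA_p\subset H^3_{(0)}$ if and only if the squares form a $\Lambda(r)$ set for $r=p/(p-2)$, that is, $\|\sum_{k\ge1}a_ke^{ik^2t}\|_{L^r(0,2\pi)}\le C\|a\|_{\ell^2}$.
\item[(iii)] The set $\cA_2$ contains $\cS\cap H^s_{(0)}$ if and only if $s\ge3$.
\end{itemize}
\end{corollary}

Whether the squares form a $\Lambda(r)$ set for $2<r<4$ is a problem of Rudin~\cite{Ru}, which to our knowledge remains open; see~\cite{De} for the sharp loss at $r=4$.

The origin of the critical exponent is as follows. Throughout the paper,
\[
q:=p/2,\qquad 1/q+1/r=1 .
\]
A pulse of length $N^{-2}$ and unit $L^p$ norm creates at the boundary a wave with $|c_k|\approx N^{-2/r}$ for $k\le N$. A later pulse of length $N^{-1}$ adds a modulated copy of this wave, of size $N^{-3/r}$. The $H^3$ norm of the copy is $N^{1/2-3/r}$. It is a remainder if $r<6$, that is, if $p>12/5$. If $r>6$, such copies can be detected in the final state, and we prove that controls of bounded size cannot produce the average of many of them.

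\medskip
\textit{Review of previous results.} Ball, Marsden, and Slemrod~\cite{BMS} excluded exact controllability in spaces on which the control operator is bounded. This obstruction can sometimes be avoided by changing the space. For the bilinear model ($\mu_2=0$), Beauchard and Laurent~\cite{BL} obtained well-posedness and local exact controllability in $H^3_{(0)}$ with $L^2$ controls. Thus some hypothesis on $\mu_2$ is needed in Theorem~\ref{th_neg}. Global results for that model are given in~\cite{MN2,Du}. Recent works of Buffe, Duca, and Robert~\cite{BDR} and of Nersesyan~\cite{Ne} treat nonlinear equations on the circle with several bilinear controls, in Sobolev spaces matched to the singularities of the control potentials.

For rough controls, the closest result we know is due to Boussa\"id, Caponigro, and Chambrion~\cite{BCC2}. They extended the obstruction of~\cite{BMS} to $L^1$ controls. They also showed, for the bilinear model with dipole moment $x^2$, that the states attainable with $L^1$ controls lie in $H^s_{(0)}$ for all $s<5/2$. For the model with polarizability, the same authors proved approximate controllability in higher Sobolev norms~\cite{BCC1}. We are not aware of an earlier obstruction for these models which applies to all state spaces at once, nor of a description of $\cA_p$ for $p<4$. The proof of Theorem~\ref{th_pos} uses the recent Strichartz estimate without loss of Deng, Fan, Guo, Guo, and Luo~\cite{DFGGL}.

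\medskip
\textit{Structure of the article.} In Section~\ref{s_wp} we derive an equation for the coefficients $c_k$ and prove well-posedness in $X_p$. Section~\ref{s_app} deals with approximate controllability, and Section~\ref{s_loc} with exact control of the high modes. These results give Theorem~\ref{th_pos} in Section~\ref{s_glob}. Theorem~\ref{th_neg} is proved in Section~\ref{s_neg}; its proof uses only the beginning of Section~\ref{s_wp}.

\section{Well-posedness}\label{s_wp}

Let $Z$ be the space of $\psi\in L^2$ with $\|\psi\|_Z:=\sup_k|c_k(\psi)|<\infty$. It embeds compactly in $H^2_{(0)}$, hence in $C^1([0,\pi])$. We write $\lag k\rag:=1+|k|$ and $\T:=\R/2\pi\Z$. For $W\in H^4((0,\pi),\C)$ and $\sigma=\pm1$, set
\[
\widehat W_m:=\frac1\pi\int_0^\pi W(x)\cos(mx)\,\md x,\qquad
\beta_\sigma(W,\psi):=\frac4\pi\big(\sigma W'(\pi)\psi'(\pi)-W'(0)\psi'(0)\big).
\]

\begin{lemma}\label{l_mult}
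For $W\in H^4$, $\psi\in Z$ and $k\in\Z$,
\[
c_k(W\psi)=\sum_{m\in\Z}\widehat W_m\,c_{k-m}(\psi)+\beta_{(-1)^k}(W,\psi)+O\big(\lag k\rag^{-3/4}\|W\|_{H^4}\|\psi\|_Z\big).
\]
\end{lemma}

\begin{proof}
Normalize both norms to $1$. Integration by parts gives
\[
\widehat W_m=\frac{(-1)^mW'(\pi)-W'(0)}{\pi m^2}+O(m^{-4}),\qquad m\neq0 .
\]
All terms in the statement are even in $k$, so we may assume $k\ge2$. Let $\psi_j=j^{-3}c_j(\psi)$ be the sine coefficients of $\psi$. Then $c_k(W\psi)=k^3\sum_{j\ne0}\widehat W_{k-j}\psi_j$. For $1\le j\le k/2$,
\[
k^3(\widehat W_{k-j}-\widehat W_{k+j})=\frac{4j}\pi\big((-1)^{k+j}W'(\pi)-W'(0)\big)+O(j^3k^{-2}+k^{-1}).
\]
Since $\psi'(0)=\sum_{j\ge1}j\psi_j$ and $\psi'(\pi)=\sum_{j\ge1}(-1)^jj\psi_j$, the indices $|j|\le k/2$ contribute $\beta_{(-1)^k}(W,\psi)+O(1/k)$.

For $|j|>k/2$, we have $|(k/j)^3-1|\le C\min(1,|k-j|/k)$. These indices therefore contribute $\sum_{|j|>k/2}\widehat W_{k-j}c_j(\psi)+O(k^{-1}\log k)$. Extending the last sum to all $j$ costs $O(1/k)$.
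\end{proof}

We now replace $(u,u^2)$ in \eqref{sys} by an arbitrary pair $f=(f_1,f_2)\in L^1((0,T),\C^2)$, and set
\[
W(t):=V-f_1(t)\mu_1-f_2(t)\mu_2,\qquad w(t):=1+|f_1(t)|+|f_2(t)| .
\]
By Lemma~\ref{l_mult}, multiplication by $W(t)$ has norm at most $Cw(t)$ on $Z$. The free flow is isometric on $Z$, so the Dyson series gives
\begin{equation}\label{Zbound}
\sup_{t\le T}\|\psi(t)\|_Z\le e^{C\int_0^Tw}\|\psi_0\|_Z .
\end{equation}
It also shows that $\psi(t)\in Z$ is a locally Lipschitz function of $f\in L^1$, uniformly in $t$. Put
\[
\gamma(t):=e^{i\int_0^t\widehat W_0},\qquad y_k(t):=\gamma(t)e^{ik^2t}c_k(\psi(t)),\qquad b_\sigma(t):=\gamma(t)\beta_\sigma(W(t),\psi(t)).
\]
Lemma~\ref{l_mult} yields $y=y^0+\cK y+e$, where
\begin{align*}
y^0_k(t)&:=c_k(\psi_0)-i\int_0^te^{ik^2s}b_{(-1)^k}(s)\,\md s,\\
(\cK y)_k(t)&:=-i\sum_{m\ne0}\int_0^t\widehat W_m(s)e^{i(k^2-(k-m)^2)s}y_{k-m}(s)\,\md s,
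\end{align*}
$e(0)=0$, and $|\dot e_k(t)|\le Cw(t)\lag k\rag^{-3/4}\|\psi_0\|_Z$. The constant depends on a bound for $\int_0^Tw$.

Since $|\widehat W_m|\le Cw\,m^{-2}$, the operator $\cK^n$ has norm at most $(C\int_0^T w)^n/n!$ for the supremum in time of each of the norms $\|y\|_{\ell^\infty}$, $\|y\|_{\ell^2}$ and $\sup_k\lag k\rag^{3/4}|y_k|$. In particular,
\begin{equation}\label{dyson}
y=\sum_{n\ge0}\cK^n(y^0+e).
\end{equation}

From here to the end of Section~\ref{s_glob}, we assume $12/5<p\le4$, that is, $2\le r<6$. As a quotient of $L^q$, the space $X_p$ is reflexive. We have $H^3_{(0)}\subset X_p\subset Z$, and the first inclusion is dense. The free flow acts by translating $g$, so it is a strongly continuous group of isometries of $X_p$.

Translation by $\pi$ multiplies $c_k$ by $e^{ik^2\pi}=(-1)^k$. Hence, for every bounded interval $I$, the formula
\begin{equation}\label{parity}
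c_k(\psi)=\int_Ig_{(-1)^k}(t)e^{ik^2t}\,\md t,\qquad k\ge1,
\end{equation}
defines a bounded map $(g_1,g_{-1})\in L^q(I,\C^2)\mapsto\psi\in X_p$. For $I=(0,\pi)$ this map is onto: take $g_\sigma(t)=g(t)+\sigma g(t+\pi)$.

\begin{proposition}\label{p_wp}
If $\psi_0\in X_p$ and $f\in L^q((0,T),\C^2)$, then $\psi\in C([0,T],X_p)$. The map $(\psi_0,f)\mapsto\psi(T)\in X_p$ is holomorphic.
\end{proposition}

\begin{proof}
\textit{First step.} By~\cite{DFGGL}, for $2<r<6$ the function $F(s,x)=\sum_{j\in\Z}a_je^{i(j^2s+jx)}$ satisfies $\|F\|_{L^r(\T^2)}\le C_r\|a\|_{\ell^2}$. Let $I$ be a bounded interval and $m\ne0$ an integer. By periodicity and H\"older's inequality, the kernel $F(s,2mt)$ defines an operator $L^q(I)\to L^r(I)$ of norm at most $C\|a\|_{\ell^2}$, uniformly in $m$. As $q<r$, the Christ--Kiselev lemma~\cite{CK} gives the same bound for the kernel restricted to $s<t$. By duality,
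\begin{equation}\label{bil}
\Big\|\Big(\iint_{s<t}g(s)h(t)e^{i(j^2s+2mjt)}\,\md s\,\md t\Big)_{j\in\Z}\Big\|_{\ell^2}\le C\|g\|_{L^q(I)}\|h\|_{L^q(I)} .
\end{equation}
The case $q=2$ follows from the case $q<2$.

\medskip
\textit{Second step.} Represent $\psi_0$ as in \eqref{defX} by a function of zero mean, and translate that function to $(-2\pi,0)$. Extending it by $-ib_\sigma$ on $(0,T)$, we obtain $g_{\pm1}\in L^q$ such that
\[
y^0_j(t)=\int_{-2\pi}^tg_{(-1)^j}(s)e^{ij^2s}\,\md s,\qquad j\in\Z .
\]
By \eqref{parity}, $y^0$ is the coefficient sequence of a continuous curve in $X_p$. For $j=k-m$ we have $k^2-j^2=2mj+m^2$. Applying \eqref{bil} to each $m$ and each parity gives
\[
\|\cK y^0(t)-\cK y^0(t')\|_{\ell^2}\le C\big(\|g_1\|_{L^q}+\|g_{-1}\|_{L^q}\big)\|w\|_{L^q(t',t)} .
\]
Thus $y-y^0=\sum_{n\ge0}\cK^n(\cK y^0+e)$ belongs to $C([0,T],\ell^2)$, and $\psi\in C([0,T],X_p)$.

These estimates show that $(\psi_0,f)\mapsto\psi(T)$ is bounded on bounded sets. Each coordinate $c_k(\psi(T))$ is holomorphic, by the Dyson series in $L^2$. By reflexivity, the functionals $c_k$ span a dense subspace of $X_p^*$. The map is therefore weakly holomorphic, hence holomorphic.
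\end{proof}

\section{Approximate controllability towards an eigenstate}\label{s_app}

Condition $\mathbf{(C_1)}$ is assumed in Sections~\ref{s_app}--\ref{s_glob}. As in~\cite{MN}, we work around a constant control $u_0$. Set
\[
W:=V-u_0\mu_1-u_0^2\mu_2,\qquad H:=-\partial^2_{xx}+W,\qquad \mu:=\mu_1+2u_0\mu_2 .
\]
The control $u_0+v$ corresponds to the Hamiltonian $H-v\mu-v^2\mu_2$. Let $\lambda_k,\varphi_k$ be the eigenvalues and real normalized eigenfunctions of $H$, with $\varphi_k'(0)>0$. Let $E_N$ be the complex span of $\varphi_1,\dots,\varphi_N$. We recall from~\cite{PT} that
\begin{equation}\label{asym}
\lambda_k=k^2+\widehat W_0+o(1),\qquad \varphi_k'(0)\sim(-1)^k\varphi_k'(\pi)\sim k\sqrt{2/\pi}.
\end{equation}
We choose $u_0$ so that
\begin{itemize}
\item[$\mathbf{(C_2)}$] $|\mu'(0)|\ne|\mu'(\pi)|$, and $\omega_j:=\widehat W_0-\lambda_j$ is irrational for every $j\ge1$.
\end{itemize}
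This excludes only countably many values. Indeed, $\mu'(0)^2-\mu'(\pi)^2$ is a non-zero polynomial in $u_0$. Each $\omega_j$ is analytic in $u_0$. It is not constant, since by the min-max principle $\omega_j/u_0^2$ tends to $\max\mu_2-\frac1\pi\int_0^\pi\mu_2>0$ as $u_0\to\infty$.

By \eqref{asym}, we can fix a large index $j_*$ such that $\lambda_{j_*}>0$ and $\varphi:=\varphi_{j_*}$ satisfies
\begin{itemize}
\item[$\mathbf{(C_3)}$] $A_\sigma:=\beta_\sigma(\mu,\varphi)\neq0$ and $B_\sigma:=\beta_\sigma(\mu_2,\varphi)\ne0$ for $\sigma=\pm1$.
\end{itemize}

\begin{theorem}\label{th_app}
Any $\psi_0\in\cS\cap H^2_{(0)}$ can be steered by a bounded control into any $H^2$ neighbourhood of $\varphi$.
\end{theorem}

We use the method of non-resonant transitions of~\cite{BCCS,Ch}, together with bounds for controls of bounded variation as in~\cite{BCC2}. Call a pair $j<k$ an \emph{edge} if $\lag\mu\varphi_j,\varphi_k\rag\ne0$ and $\lambda_a-\lambda_b\neq\lambda_k-\lambda_j$ for all $(a,b)\ne(k,j)$.

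\begin{lemma}\label{l_graph}
For all large $N$, the edges contained in $\{1,\dots,N\}$ connect this set.
\end{lemma}

\begin{proof}
Fix $j$, and suppose that $\lambda_a-\lambda_b=\lambda_k-\lambda_j$ with $(a,b)\ne(k,j)$ along a sequence $k\to\infty$. If $b$ stays bounded along a subsequence, \eqref{asym} forces $a=k$ and then $b=j$. If $b\to\infty$, the integers $a^2-b^2-k^2$ tend to $\omega_j$. Both cases are impossible, so the non-resonance condition holds for large $k$.

Integrating by parts and using \eqref{asym}, we find, as $k\to\infty$,
\[
\lambda_k^2\lag\mu\varphi_j,\varphi_k\rag=2\big[\mu'\varphi_j'\varphi_k'\big]_0^\pi+O(1)=k\sqrt{\pi/2}\,\big(\beta_{(-1)^k}(\mu,\varphi_j)+o(1)\big).
\]
The two numbers $\beta_{\pm1}(\mu,\varphi_j)$ are not both zero, so every $j$ is joined to arbitrarily large indices. By $\mathbf{(C_3)}$, $j_*$ is joined to all sufficiently large indices. The lemma follows.
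\end{proof}

For an edge $(j,k)$ and $z\in\C$, let $R_{jk}(z):=e^{M}$, where $M\varphi_j=z\varphi_k$, $M\varphi_k=-\bar z\varphi_j$, and $M$ vanishes on the other eigenfunctions. These operators generate $SU(2)$ on the span of $\varphi_j,\varphi_k$. By Lemma~\ref{l_graph}, for large $N$ every element of $SU(E_N)$, extended by the identity on $E_N^\perp$, is a value of some product
\begin{equation}\label{prod}
\Pi(z)=R_{j_1k_1}(z_1)\cdots R_{j_dk_d}(z_d),\qquad z\in\C^d,
\end{equation}
with all indices at most $N$.

\begin{lemma}\label{l_rot}
For each product \eqref{prod}, there are bounded controls with propagators $U_n(z)$ such that the following holds. If $s\in\{2,3\}$ and $\chi\in H^s_{(0)}$, the maps $z\mapsto U_n(z)\chi\in H^s_{(0)}$ are continuous and converge locally uniformly to $\Pi(z)\chi$.
\end{lemma}

\begin{proof}
Consider one factor. By Dirichlet's theorem, there are $T_n\to\infty$ with $e^{-iT_nH}\to\mathrm{Id}$ strongly. On $[0,T_n]$, use the control $u_0+v_n$, where
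\[
v_n(t)=\frac2{T_n}\Re\big(\zeta e^{-i(\lambda_k-\lambda_j)t}\big),\qquad i\zeta\lag\mu\varphi_j,\varphi_k\rag=z .
\]
In the time $\tau=t/T_n$, the function $e^{itH}\psi(t)$ solves $\xi'=M_n(\tau)\xi$, with uniformly bounded skew-adjoint $M_n$. The contribution of $v_n^2\mu_2$ to $M_n$ is $O(1/T_n)$.

The operators $S_n(\tau):=\int_0^\tau(M-M_n)$ tend to zero strongly, uniformly for $\tau\in[0,1]$ and bounded $z$. On each eigenfunction, this follows from non-resonance and dominated convergence. If $Q_n$ is the propagator of $M_n$, then
\[
Q_n(1)^*e^M\chi-\chi=\int_0^1Q_n(\tau)^*S_n'(\tau)e^{\tau M}\chi\,\md\tau ,
\]
which tends to zero after an integration by parts. Concatenating the controls, we obtain the assertion with $s=0$.

For bounded $z$, these controls have uniformly bounded size and total variation. For bounded $v$ and a large constant $\lambda$, the norms $\|(H-v\mu-v^2\mu_2+\lambda)^2\chi\|_{L^2}$ are uniformly equivalent to the norm of $H^4_{(0)}$. Each is preserved by the corresponding constant control, and changing $v$ to $v'$ multiplies it by at most $1+C|v-v'|$. Approximation by step functions shows that the $U_n(z)$ are uniformly bounded on $H^4_{(0)}$. Interpolation and density give the assertion for $s=2,3$.
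\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_app}]
Let $P_N$ be the orthogonal projection onto $E_N$. For large $N$, choose a product which sends $P_N\psi_0$ to $\|P_N\psi_0\|_{L^2}\varphi$. It sends $\psi_0$ to $\|P_N\psi_0\|_{L^2}\varphi+\psi_0-P_N\psi_0$, which tends to $\varphi$ in $H^2$ as $N\to\infty$. Now apply Lemma~\ref{l_rot}.
\end{proof}

\section{Local exact controllability of the high modes}\label{s_loc}

\begin{theorem}\label{th_loc}
\begin{itemize}
\item[(i)] There is a neighbourhood $\cU$ of $\varphi$ in $H^2_{(0)}$ such that every $\chi\in\cU\cap X_p$ can be steered into some $E_N$ by a control in $L^p$.
\item[(ii)] There is $T>0$ with the following property. For all large $N$, there are an open neighbourhood $\cO_N$ of $\varphi$ in $H^3_{(0)}$ and a continuous map $\Gamma:\cO_N\to E_N$, equal to $e^{-iTH}$ on $\cO_N\cap E_N$, such that each $\psi_0\in\cO_N$ can be steered to $\Gamma(\psi_0)$ by a control in $L^4$.
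\end{itemize}
\end{theorem}

\begin{proof}
\textit{First step: the principal part of the differential.} Fix $T>0$. For $\psi_0\in X_p$, let $D(\psi_0):L^q((0,T),\C^2)\to X_p$ be the differential of $f\mapsto\psi(T)$ at the constant pair $(u_0,u_0^2)$. Writing $F(t)=f_1(t)\mu_1+f_2(t)\mu_2$, define $P(\psi_0)$ by
\[
c_k\big(P(\psi_0)f\big):=i\int_0^Te^{-i(k^2+\widehat W_0)(T-t)}\beta_{(-1)^k}\big(F(t),e^{-itH}\psi_0\big)\,\md t,\qquad k\ge1 .
\]
By \eqref{parity}, $\|P(\psi_0)\|\le C_T\|\psi_0\|_{H^2}$. We claim that $D(\psi_0)-P(\psi_0)$ is compact.

Both operators depend linearly and continuously on $\psi_0\in X_p$. By density, we may assume that $\psi_0$ is an eigenfunction of $H$. Put $\psi(t)=e^{-itH}\psi_0$, so that $c_k(\psi(t))=O(\lag k\rag^{-1})$. Let $\|f\|_{L^q}\le1$, and let $\Psi$ solve $i\partial_t\Psi=H\Psi-F\psi$ with $\Psi(0)=0$. Then $\Psi(t)$ is bounded in $Z$. By Lemma~\ref{l_mult}, the functions $y_k=e^{i(k^2+\widehat W_0)t}c_k(\Psi)$ satisfy
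\begin{multline*}
i\dot y_k=\sum_{m\ne0}\widehat W_me^{im(2k-m)t}y_{k-m}\\
+e^{i(k^2+\widehat W_0)t}\big(\beta_{(-1)^k}(W,\Psi)-\beta_{(-1)^k}(F,\psi)\big)+O\big((1+|f|)\lag k\rag^{-3/4}\big).
\end{multline*}
In particular, $\|\dot y_k\|_{L^1}$ is bounded uniformly in $k$. For $k\ge1$ and $m\ne0,2k$, we have $|m(2k-m)|\ge k$. An integration by parts shows that the sum contributes $O(1/k)$ to $y_k(T)$. Together with the error term, its contribution therefore stays in a compact subset of $\ell^2$.

Next, $\partial_t\Psi$ is bounded in $L^q((0,T),L^2)$ with $q>1$. By Ascoli's theorem, $\Psi$ stays in a compact subset of $C([0,T],C^1([0,\pi]))$. By \eqref{parity}, the contribution of $\beta(W,\Psi)$ stays in a compact subset of $X_p$. The remaining term gives $P(\psi_0)f$, and the claim is proved.

\medskip
\textit{Second step: a nonlinear choice of controls.} For $u=u_0+v$, the increment of $(u,u^2)$ is $f=(v,2u_0v+v^2)$. With $\omega:=\omega_{j_*}$ and $h_\sigma(v):=A_\sigma v+B_\sigma v^2$, we have
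\begin{equation}\label{Pphi}
c_k\big(P(\varphi)f\big)=ie^{-i(k^2+\widehat W_0)T}\int_0^Te^{i(k^2+\omega)t}h_{(-1)^k}(v(t))\,\md t .
\end{equation}
Each $h_\sigma$ takes its values in a half-line. We use the phase $e^{i\omega t}$ to obtain all complex directions.

Let $\epsilon_\sigma$ be the sign of $B_\sigma$. For $a\ge0$, let $v_\sigma(a)$ be the solution of $|A_\sigma||v|+|B_\sigma|v^2=a$ with $A_\sigma B_\sigma v\ge0$. Then $h_\sigma(v_\sigma(a))=\epsilon_\sigma a$. By $\mathbf{(C_3)}$, both $v_\sigma$ and $v_\sigma^2$ are globally Lipschitz.

Let $\eta>0$. Since $\omega$ is irrational, we can attach to each $(\sigma,l)\in\{\pm1\}\times\{0,1,2,3\}$ an even integer $n\ge0$ and an odd integer $n'\ge0$, all sixteen being distinct, such that
\[
|e^{i\pi\omega n}-\epsilon_\sigma i^l|<\eta,\qquad |e^{i\pi\omega n'}-\sigma\epsilon_\sigma i^l|<\eta .
\]
Take $T$ larger than all the numbers $(n+1)\pi$ and $(n'+1)\pi$. For $G=(G_1,G_{-1})\in L^q((0,\pi),\C^2)$, set
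\[
v(n\pi+t)=v(n'\pi+t):=v_\sigma\big((\Re(i^{-l}G_\sigma(t)))_+\big),\qquad 0<t<\pi,
\]
and $v=0$ elsewhere. This defines a control $u[G]\in L^p$, with $u[0]=u_0$, and an increment $f[G]$. The map $G\mapsto f[G]$ is Lipschitz in $L^q$, with a constant independent of $\eta$ and $T$.

Replace $e^{i\pi\omega n}$ and $e^{i\pi\omega n'}$ in \eqref{Pphi} by their approximate values. The two intervals attached to $(\sigma,l)$ then cancel if $(-1)^k=-\sigma$, and add up if $(-1)^k=\sigma$. Since $\sum_li^l(\Re(i^{-l}z))_+=z$, the result is $c_k(JG)$, where
\[
c_k(JG):=2ie^{-i(k^2+\widehat W_0)T}\int_0^\pi e^{i(k^2+\omega)t}G_{(-1)^k}(t)\,\md t .
\]
By \eqref{parity}, the error $G\mapsto P(\varphi)f[G]-JG$ is $C\eta$-Lipschitz. Moreover, every $\xi\in X_p$ equals $JG$ for some $G$ with $\|G\|\le C_0\|\xi\|_{X_p}$. The constants $C,C_0$ are independent of $\eta$ and $T$.

\medskip
\textit{Third step: inversion.} Let $\pi_N:X_p\to X_p/E_N$ be the quotient map. By density, $\|\pi_N\xi\|\to0$, uniformly for $\xi$ in compact sets. For $\chi,\psi_0\in X_p$, write
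\begin{multline*}
\psi(T,\psi_0,u[G])-JG=\big(P(\varphi)f[G]-JG\big)+P(\chi-\varphi)f[G]\\
+\big(\psi(T,\psi_0,u[G])-D(\chi)f[G]\big)+\big(D(\chi)-P(\chi)\big)f[G].
\end{multline*}
We make the Lipschitz constants of the four terms small, in this order. For the first, choose $\eta$, which fixes $T$. For the second, take $\chi$ in a small $H^2$ neighbourhood $\cU$ of $\varphi$. For the third, use Proposition~\ref{p_wp} and require $\|G\|\le\delta$ and $\|\psi_0-\chi\|_{X_p}\le\delta$, with $\delta=\delta(\chi)$. For the fourth, apply $\pi_N$ with $N\ge N_0(\chi)$ and use the first step.

Thus, with $\Xi(G):=\pi_N\psi(T,\psi_0,u[G])$, we can arrange that $\Xi-\pi_NJ$ is $1/(4C_0)$-Lipschitz on the ball $\|G\|\le\delta$. Assume that
\begin{equation}\label{small}
4C_0\|\pi_Ne^{-iTH}\psi_0\|<\delta .
\end{equation}
We apply the classical iteration of Lyusternik and Graves. Put $G^0=0$ and $G^{n+1}=G^n-\Delta^n$, where $\pi_NJ\Delta^n=\Xi(G^n)$ and $\|\Delta^n\|\le2C_0\|\Xi(G^n)\|$. By induction, the iterates stay in the ball and $\|\Xi(G^{n+1})\|\le\frac12\|\Xi(G^n)\|$. Their limit $G$ satisfies $\psi(T,\psi_0,u[G])\in E_N$.

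For $\psi_0=\chi$, condition \eqref{small} holds when $N$ is large. This proves (i).

For (ii), take $p=4$ and $\chi=\varphi$. Let $\cO_N$ be defined by $\|\psi_0-\varphi\|_{X_4}<\delta$ and \eqref{small}. The spaces are now Hilbert spaces, so $\Delta^n$ can be chosen to depend linearly on $\Xi(G^n)$. Then $G$ is a uniform limit of continuous functions of $\psi_0$, and $G=0$ if $\psi_0\in E_N$. Set $\Gamma(\psi_0):=\psi(T,\psi_0,u[G])$.
\end{proof}

\section{Global exact controllability}\label{s_glob}

\begin{proof}[Proof of Theorem~\ref{th_pos}]
Well-posedness is given by Proposition~\ref{p_wp}. Let $\psi_0\in\cS\cap X_p$.

\medskip
\textit{First step.} By Theorem~\ref{th_app}, we steer $\psi_0$ into $\cU$, and the state remains in $X_p$. By Theorem~\ref{th_loc}(i), we then reach some $\chi\in\cS\cap E_N$. We increase $N$ so that Lemma~\ref{l_graph} and Theorem~\ref{th_loc}(ii) apply.

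\medskip
\textit{Second step.} The group $SU(E_N)$ is the union of the images of countably many smooth maps \eqref{prod}. By Sard's theorem, one of them is a submersion at some point. Adding factors, we obtain a product $\Pi$ which is a submersion at a point $z_*$ with $\Pi(z_*)\chi=\varphi$. Hence there are a closed coordinate ball $B\subset\cS\cap E_N\cap\cO_N$ centred at $\varphi$ and a continuous map $z:B\to\C^d$ with $\Pi(z(\xi))\chi=\xi$.

By Lemma~\ref{l_rot}, the maps
\[
\xi\in B\longmapsto e^{iTH}\Gamma\big(U_n(z(\xi))\chi\big)\in\cS\cap E_N
\]
are defined and continuous for large $n$, and converge uniformly to the identity. By Brouwer's theorem, one of them takes the value $\varphi$. So $\chi$ can be steered to $e^{-iTH}\varphi$. Since $\lambda_{j_*}\ne0$, the constant control $u_0$ then leads to $\varphi$.

\medskip
\textit{Third step.} The space $X_p$ is invariant under conjugation, so $\overline{\psi_f}$ can also be steered to $\varphi$. As $\varphi$ is real, the reversed control steers $\varphi$ to $\psi_f$.
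\end{proof}

\section{Obstruction below the critical exponent}\label{s_neg}

In this section $2\le p<12/5$, so $1\le q<6/5$ and $6<r\le\infty$. After a reflection, we may assume that $\mu_2'(0)\ne0$. We use the notation of Section~\ref{s_wp}, with $f=(u,u^2)$ and $\psi_0=\varphi_{1,V}$. States will be tested against the functionals
\[
\Lambda_N^{\alpha,\theta}(\psi):=N^{3/r-1}\sum_{k=1}^Ne^{i(k^2\alpha-k\theta)}c_k(\psi).
\]
We need two classical facts on the Weyl sum $K_N(t,x):=N^{-1}\sum_{k=1}^Ne^{i(k^2t+kx)}$.
\begin{itemize}
\item[$\mathbf{(W_1)}$] For $6<\rho\le\infty$, $\|K_N\|_{L^\rho(\T^2)}\le C_\rho N^{-3/\rho}$; see~\cite{Bo}.
\item[$\mathbf{(W_2)}$] For each $\delta>0$, there is a finite set $\mathcal Q_\delta\subset(\pi\Q/2\pi\Z)^2$ such that every point where $|K_N|\ge\delta$ lies within distance $C_\delta/N$ of $\mathcal Q_\delta$; see \cite[Proposition~4.3]{GT}.
\end{itemize}

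For $\mm\in(\Z\setminus\{0\})^n$, put $\ell_\mm:=2\sum_{l=1}^nm_l(t_l-s)$, with $\ell_\mm=0$ if $n=0$.

\begin{lemma}\label{l_conc}
There are an infinite set $\cN$ of positive integers and a $\pi$-periodic set $\Theta\subset\R\setminus\pi\Q$ of full measure with the following property. Let $\theta\in\Theta$, $L\ge1$, and let $N\to\infty$ along a subsequence of $\cN$. Let $\tau_N\to\tau$, and let $w_{0,N},\dots,w_{n,N}\ge0$ be such that $w_{l,N}^q\,\md t$ converges weakly to a measure $\nu_l$ on $[0,L]$. Set
\[
I_N:=N^{3/r}\int_{[0,L]^{n+1}}|K_N(s-\tau_N,\ell_\mm-\theta)|\,w_{0,N}(s)\prod_{l=1}^nw_{l,N}(t_l)\,\md s\,\md t .
\]
If $n=0$, then $I_N\to0$. If $n\ge1$, then, with $C_L$ depending only on $L$ and $p$,
\[
I_N\le C_L^n\prod_{l=0}^n\|w_{l,N}\|_{L^q},\qquad \limsup I_N\le C_L^n\,(\nu_0\otimes\dots\otimes\nu_n)(E)^{1/q},
\]
where $E:=\{s-\tau\in\pi\Q,\ \ell_\mm-\theta\in\pi\Q\}$.
\end{lemma}

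\begin{proof}
Fix $\rho\in(6,r)$. For $n=0$, it suffices that $N^{3/r}\|K_N(\cdot,-\theta)\|_{L^r(\T)}\to0$. By $\mathbf{(W_2)}$, we have $\|K_N(\cdot,-\theta)\|_{L^\infty}\to0$ for $\theta\notin\pi\Q$. This settles $r=\infty$. For $r<\infty$,
\[
N^3\|K_N(\cdot,-\theta)\|_{L^r}^r\le\|K_N(\cdot,-\theta)\|_{L^\infty}^{r-\rho}\cdot N^3\|K_N(\cdot,-\theta)\|_{L^\rho}^\rho .
\]
The last factor is bounded in $L^1(\T,\md\theta)$ by $\mathbf{(W_1)}$. The left-hand side thus tends to zero in measure, and almost everywhere along a subsequence. This defines $\cN$ and $\Theta$.

Let $n\ge1$. Integrating first in $t_1$ and then in $s$, we get, for any function $F$ on $\T^2$,
\[
\|F(s-\tau_N,\ell_\mm-\theta)\|_{L^r([0,L]^{n+1})}\le C_L^n\|F\|_{L^r(\T^2)},
\]
uniformly in $\mm$. H\"older's inequality and $\mathbf{(W_1)}$ give the first bound.

For the second, note that $\|K_N\mathbf 1_{|K_N|<\delta}\|_{L^r}\le C\delta^{1-\rho/r}N^{-3/r}$. So the region where $|K_N|<\delta$ contributes $O(\delta^{1-\rho/r})$. For any $\eta>0$ and large $N$, the other region lies in the closed set where $(s-\tau,\ell_\mm-\theta)$ is within distance $\eta$ of $\mathcal Q_\delta$. Apply H\"older's inequality on this closed set and use the weak convergence of the product measures. Then let $\eta\to0$ and $\delta\to0$.
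\end{proof}

We now expand $\Lambda_N^{\alpha,\theta}(\psi(T))$ for a control with $\int_0^Tw^q\le L$. Since $w\ge1$, we have $T\le L$ and $\int_0^Tw\le L$. Write $b_\sigma=b^0+\sigma b^1$, where
\[
b^0=-\tfrac4\pi\gamma\,\partial_xW(\cdot,0)\,\partial_x\psi(\cdot,0),\qquad b^1=\tfrac4\pi\gamma\,\partial_xW(\cdot,\pi)\,\partial_x\psi(\cdot,\pi).
\]
Here $|\gamma|=1$, and $|b^0|+|b^1|\le C_Lw$ by \eqref{Zbound}. As $c_k(\varphi_{1,V})=O(\lag k\rag^{-1})$, the initial state and $e$ contribute $O(\lag k\rag^{-3/4})$ to \eqref{dyson}.

In the remaining part of $\cK^ny^0$, put $k_n=k$ and $k_{l-1}=k_l-m_l$. The phase is
\[
k_0^2s+\sum_{l=1}^n(k_l^2-k_{l-1}^2)t_l=k^2s+k\,\ell_\mm+(\text{terms independent of }k).
\]
Summing over $k$, we obtain
\begin{equation}\label{expand}
\gamma(T)\Lambda_N^{\alpha,\theta}(\psi(T))=\sum_{n\ge0}\ \sum_{\mm\in(\Z\setminus\{0\})^n}\ \sum_{\epsilon=0,1}J_N(\mm,\epsilon)+O_L(N^{3/r-3/4}),
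\end{equation}
where
\[
J_N(\mm,\epsilon):=N^{3/r}\!\!\int\limits_{0<s<t_1<\dots<t_n<T}\!\!e^{i\phi}K_N(s-T+\alpha,\ell_\mm-\theta+\epsilon\pi)\,b^\epsilon(s)\prod_{l=1}^n\widehat W_{m_l}(t_l)\,\md s\,\md t .
\]
Here $\phi$ is a real affine function of $(s,t)$ which depends only on $\mm$ and $\epsilon$. The error in \eqref{expand} tends to zero.

Let $I_N(\mm,\epsilon)$ be the integral of Lemma~\ref{l_conc} with $\tau_N=T-\alpha$, with $\theta-\epsilon\pi$ in place of $\theta$, and with all weights equal to $w\mathbf 1_{[0,T]}$. By symmetry under permutations of the pairs $(m_l,t_l)$, for each $n$,
\begin{equation}\label{sym}
\sum_\mm|J_N(\mm,\epsilon)|\le\frac{C_L^{n+1}}{n!}\sum_\mm\frac{I_N(\mm,\epsilon)}{m_1^2\cdots m_n^2}.
\end{equation}
The first bound of Lemma~\ref{l_conc} provides a summable majorant. We may therefore take upper limits term by term.

Let $\cA(L)$ be the set of states reached from $\varphi_{1,V}$, at any time $T$, with $\int_0^Tw^q\le L$. The next estimate involves the exponent $q/2<1$, and this is the source of the lack of convexity.

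\begin{proposition}\label{p_up}
Let $\theta_1,\dots,\theta_R\in\Theta$ and $\alpha_1,\dots,\alpha_R\in\R$. Assume that these numbers and $\pi$ are linearly independent over $\Q$. Then
\[
\limsup_{N\in\cN}\ \sup_{\psi\in\cA(L)}\ \sum_{j=1}^R\big|\Lambda_N^{\alpha_j,\theta_j}(\psi)\big|^{q/2}\le C_L,
\]
where $C_L$ depends neither on $R$ nor on the points $(\alpha_j,\theta_j)$.
\end{proposition}

\begin{proof}
Take a subsequence and states $\psi_N\in\cA(L)$ which realize the upper limit. We may assume that the corresponding times $T_N$ tend to some $T$, and that $w_N^q\mathbf 1_{[0,T_N]}\,\md t$ converges weakly to a measure $\nu$ of mass at most $L$.

For $n\ge1$, the set $E$ of Lemma~\ref{l_conc} associated with $(\alpha_j,\theta_j)$ is the product $F_j\times F_j(\mm)$, where
\[
F_j:=T-\alpha_j+\pi\Q,\qquad F_j(\mm):=\Big\{t\,;\ 2\sum_lm_lt_l\in\theta_j+2(T-\alpha_j)\sum_lm_l+\pi\Q\Big\}.
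\]
By \eqref{expand}, \eqref{sym} and Lemma~\ref{l_conc}, we have $\limsup|\Lambda_N^{\alpha_j,\theta_j}(\psi_N)|\le a_jd_j$, with
\[
a_j:=\nu(F_j)^{1/q},\qquad d_j:=\sum_{n\ge1}\frac{C_L^n}{n!}\sum_\mm\frac{\nu^{\otimes n}(F_j(\mm))^{1/q}}{m_1^2\cdots m_n^2}.
\]
By linear independence, the sets $F_j$ are pairwise disjoint. So are the sets $F_j(\mm)$, for each fixed $\mm$. Hence $\|a\|_{\ell^q}\le L^{1/q}$, and $\|d\|_{\ell^q}\le C_L$ by Minkowski's inequality. The Cauchy--Schwarz inequality gives $\sum_j(a_jd_j)^{q/2}\le C_L$.
\end{proof}

On the other hand, each single functional can be kept away from zero by two pulses.

\begin{proposition}\label{p_low}
Let $T>0$. There are $\varepsilon_1>0$ and a non-empty open set $\Omega\subset\R^2$ with the following property. For every non-empty open subset $\cV$ of the ball $\{\|u\|_{L^p(0,T)}<\varepsilon_1\}$, there is $c>0$ such that
\[
\liminf_{N\in\cN}\ \sup_{u\in\cV}\big|\Lambda_N^{\alpha,\theta}(\psi(T,\varphi_{1,V},u))\big|\ge c\qquad\text{for all }(\alpha,\theta)\in\Omega\text{ with }\theta\in\Theta .
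\]
\end{proposition}

\begin{proof}
Since $\mu_2$ is not constant, $(\widehat{\mu_2})_M\ne0$ for some $M\ge1$. Let $\Omega$ be the set of points
\[
(\alpha,\theta)=\big(T-s_*,\,2M(t_*-s_*)\big),\qquad 0<s_*<t_*<T .
\]
If $\theta\in\Theta$, then $t_*-s_*\notin\pi\Q$. Let $\varepsilon_1,\kappa,a\in(0,1)$, and choose a bounded control $u_*\in\cV$. Set
\[
I:=[s_*,s_*+\kappa N^{-2}],\qquad I':=[t_*,t_*+\kappa N^{-1}].
\]
Let $u_N$ be equal to $a|I|^{-1/p}$ on $I$, to $a|I'|^{-1/p}$ on $I'$, and to $u_*$ elsewhere. If $a$ is small, depending only on $\cV$ and $u_*$, then $u_N\in\cV$ for large $N$. The measures $w_N^q\,\md t$ converge weakly to
\[
\nu=(1+|u_*|+u_*^2)^q\,\md t+a^p(\delta_{s_*}+\delta_{t_*}).
\]
We examine the terms of \eqref{expand}. The constants in the symbols $O$ below do not depend on $\varepsilon_1,\kappa,a,u_*,s_*,t_*$.

\medskip
\textit{First step: the remainders.} The terms with $n=0$ tend to zero. For $n\ge1$, the sections of $E$ in each variable are countable, so only the atoms of $\nu$ contribute to $\nu^{\otimes(n+1)}(E)$. This measure is thus at most $(2a^p)^{n+1}$. By \eqref{sym}, the terms with $n\ge2$ contribute $O(a^6)$ in the limit.

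For $n=1$, since $t_*-s_*\notin\pi\Q$, the only atom of $\nu\otimes\nu$ which can lie in $E$ is $(s_*,t_*)$. It does so only if $m_1=M$. Hence the terms with $m_1\ne M$ tend to zero. So does the part of $J_N(M,\epsilon)$ coming from the complement of $I\times I'$: apply Lemma~\ref{l_conc} after removing $I$ from the first weight, or $I'$ from the second.

\medskip
\textit{Second step: the main term.} We have $|\partial_tK_N|\le N^2$, $|\partial_xK_N|\le N$, $K_N(0,0)=1$ and $|K_N(0,\pi)|\le1/N$. On $I\times I'$, the factor $K_N$ in $J_N(M,\epsilon)$ is therefore $1+O(\kappa)$ if $\epsilon=0$, and $O(\kappa)+o(1)$ if $\epsilon=1$. The phase $\phi$ is constant up to $o(1)$, and $b^1=O(u_N^2)$. Using the Lipschitz dependence stated after \eqref{Zbound}, we also have there
\begin{align*}
\widehat W_M(t)&=-u_N(t)^2\big((\widehat{\mu_2})_M+o(1)\big),\\
b^0(s)&=u_N(s)^2\big(\tfrac4\pi\mu_2'(0)\varphi_{1,V}'(0)\,\zeta+O(\varepsilon_1)+o(1)\big),
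\end{align*}
where $\zeta$ is a constant of modulus one. Finally,
\[
N^{3/r}\int_Iu_N^2\int_{I'}u_N^2=N^{3/r}a^4|I|^{1/r}|I'|^{1/r}=a^4\kappa^{2/r}.
\]
Let $c_0:=\frac4\pi|\mu_2'(0)\varphi_{1,V}'(0)(\widehat{\mu_2})_M|>0$. Choosing $\varepsilon_1$ and $\kappa$ small, we obtain
\[
\liminf_{N\in\cN}\big|\Lambda_N^{\alpha,\theta}(\psi(T,\varphi_{1,V},u_N))\big|\ge\tfrac12c_0\kappa^{2/r}a^4-Ca^6 .
\]
The right-hand side is positive for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_neg}]
Suppose that $Y$ satisfies (a) and (b). Write $\|\Lambda\|:=\sup_{\|y\|_Y\le1}|\Lambda(y)|$.

\medskip
\textit{First step: two applications of Baire's theorem.} By (a), the ball of radius $\min(\varepsilon,\varepsilon_1)$ in $L^p(0,T)$ is covered by the sets $\{u\,;\,\|\psi(T,\varphi_{1,V},u)\|_Y\le A\}$, $A=1,2,\dots$. One of them is dense in a non-empty open subset $\cV$ of this ball. Since $u\mapsto\Lambda_N^{\alpha,\theta}(\psi(T,\varphi_{1,V},u))$ is continuous, its modulus is at most $A\|\Lambda_N^{\alpha,\theta}\|$ on $\cV$. Proposition~\ref{p_low} gives $c_1>0$ such that
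\begin{equation}\label{low}
\liminf_{N\in\cN}\|\Lambda_N^{\alpha,\theta}\|>c_1\qquad\text{for all }(\alpha,\theta)\in\Omega\text{ with }\theta\in\Theta .
\end{equation}

The map $y\mapsto y/\|y\|_{L^2}$ is continuous on $Y\setminus\{0\}$. By (b), the sets $\{\lambda\psi\,;\,0\le\lambda\le L,\ \psi\in\cA(L)\cap Y\}$, $L=1,2,\dots$, therefore cover a non-empty open subset of $Y$. One of them is dense in a ball $B$ of $Y$. We fix this $L$ and this ball.

\medskip
\textit{Second step: superposition.} Let $R\ge1$. Almost every choice of $R$ points $(\alpha_j,\theta_j)\in\Omega$ satisfies the hypotheses of Proposition~\ref{p_up}. Fix such a choice and set
\[
\Phi_N(y):=\sum_{j=1}^R\big|\Lambda_N^{\alpha_j,\theta_j}(y)\big|^{q/2}.
\]
This function is continuous, even, subadditive, and homogeneous of degree $q/2$. By Proposition~\ref{p_up}, for large $N\in\cN$ it is bounded on $B$ by a constant independent of $R$. Taking differences of points of $B$, we get
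\begin{equation}\label{up}
\Phi_N(y)\le C_1\|y\|_Y^{q/2}\qquad\text{for all }y\in Y,
\end{equation}
with $C_1$ independent of $R$.

By \eqref{low}, for large $N\in\cN$ there are $y_1,\dots,y_R$ in the unit ball of $Y$ with $|\Lambda_N^{\alpha_j,\theta_j}(y_j)|\ge c_1$. Let $y=\sum_j\pm y_j$, with independent uniform signs. For each $j$, we have $|\Lambda_N^{\alpha_j,\theta_j}(y)|\ge c_1$ with probability at least $1/2$, while $\|y\|_Y\le R$. Taking expectations in \eqref{up} gives
\[
\tfrac12R\,c_1^{q/2}\le C_1R^{q/2}.
\]
Since $q<2$, this is false for large $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $12/5<p\le4$. By Theorem~\ref{th_pos}, $\cA_p\subset H^3_{(0)}$ if and only if $g\mapsto(\int_0^{2\pi} ge^{ik^2t}\md t)_{k\ge1}$ sends $L^q$ into $\ell^2$. By the closed graph theorem and duality, this is the $\Lambda(r)$ property. This proves (ii).

The property fails for $r=4$, because $\|\sum_{k\le N}e^{ik^2t}\|_{L^4}^4$ is of order $N^2\log N$; see~\cite{Ru,De}. Thus $\cA_{8/3}\not\subset H^3_{(0)}$, and the same holds for the larger sets $\cA_p$, $p\le 8/3$. For $p<12/5$, the space $Y=H^3_{(0)}$ satisfies (b), since $\cA_p\supset\cA_4=\cS\cap H^3_{(0)}$. So (a) fails for all $T,\varepsilon>0$, which completes (i).

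Finally, $\cS\cap H^3_{(0)}\subset\cA_2\subset Z$ by \eqref{Zbound}, whereas lacunary series show that $H^s_{(0)}\not\subset Z$ for $s<3$. This gives (iii).
\end{proof}

\begin{remark}
Both theorems also hold for the bilinear equation $i\partial_t\psi=(-\partial^2_{xx}+V-f(t)\mu_2)\psi$ with real controls $f\in L^q$, under the same assumptions on $\mu_2$. The critical exponent is then $q=6/5$. Indeed, take $\mu_1=0$. The controls $f=u^2$ are admissible, and the proofs of Propositions~\ref{p_wp} and~\ref{p_up} do not use the sign of $f_2$. In particular, the set of states attainable with $L^1$ controls, considered in \cite[Proposition~4]{BCC2}, is not of the form $\cS\cap Y$ for any Banach space $Y$ continuously embedded in $L^2$.
\end{remark}

\end{document}
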